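# The Price of Certified AUROC with 1-Lipschitz Networks: Square-Root and Iterated-Logarithm Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-Lipschitz constraint costs nothing in robust classification, because the signed distance to a decision boundary certifies that boundary exactly. We show that this principle fails for certified AUROC, the metric that Béthune et al. (2023) proposed for one-class classification, and we determine by how much. Suppose that some score has AUROC $1-\delta$ under $\ell_2$ attacks of radius $\epsilon$. The best AUROC that a 1-Lipschitz score certifies at that radius can be as low as $1-\sqrt{2\delta}$. To certify $1-O(\delta)$, the radius must be divided by a factor that we call the price. For a 1-Lipschitz encoder with $m$ features and an arbitrary head, the worst-case price is $\Theta((\log\frac1\delta)^{1/m})$ for every fixed $m$. With the best number of features it is $(\sqrt2+o(1))^{\log^*(1/\delta)}$, which is still unbounded. The detectors that attain these prices use only a robust score and the normal class. The matching lower bounds hold even when the anomaly distribution is known.

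## 1 Introduction

A one-class detector gives each input a normality score. Since the threshold is rarely known in advance, the detector is judged by its AUROC, the probability that a normal sample scores above an anomaly. Béthune et al. (2023) learn a 1-Lipschitz score $f$ that approximates a Signed Distance Function (SDF). An attack of radius $\epsilon$ cannot reverse a pair with $f(x)-f(z)>2\epsilon$, so one forward pass per sample yields a certified AUROC.

Their approach leaves open whether the constraint **loses robustness that other scores have**. For a single threshold it does not, since one can replace any classifier by the SDF of its boundary. But AUROC involves all thresholds at once, and they must share one Lipschitz budget. A natural remedy is to constrain only an encoder and leave the head free. This raises a second question, whether **more features remove the loss**.

We answer both questions with matching bounds. The lower bounds apply to all 1-Lipschitz maps, so no depth, activation or training loss avoids them.

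We make three contributions. **(1)** We determine the factor by which the radius must shrink, for each fixed feature dimension and for the best one (Theorem 1). **(2)** We construct detectors that attain these factors for all anomaly distributions simultaneously, without negative data (Theorem 2). **(3)** We prove a square-root law for the error when the radius is kept (Theorem 3). For example, a problem with robust AUROC $99.5\%$ may admit no 1-Lipschitz score with certified AUROC above $90\%$.

## 2 Related Work

**Certified one-class classification.** Bitterwolf et al. (2020) certify out-of-distribution detection by interval propagation. Béthune et al. (2023) use a scalar 1-Lipschitz score. Dastmalchi Saei and Mahmoody (2026) use a Lipschitz encoder with a kernel head, and report higher certified AUROC on CIFAR. These works prove that their certificates are sound. We know of no earlier bound on how far the best such certificate is from the best robust AUROC.

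**Expressivity of 1-Lipschitz networks.** Lipschitz certificates are complete for classification (Leino et al., 2021; Béthune et al., 2022). Universal approximation of 1-Lipschitz maps was studied by Anil et al. (2019) and recently proved in the Euclidean vector-valued case (Goujon, 2026; Murari et al., 2026). Those results compare networks with Lipschitz maps. Ours compare Lipschitz maps with unconstrained scores.

**Interior points in differential privacy.** Bounds exponential in $\log^*$ are known for private selection from an ordered set. We borrow the recursion on interval lengths from Beimel et al. (2013) and the use of a random common prefix from Bun et al. (2015). Our doubling step parallels the $\tilde\Omega(2^{\log^*})$ lower bound of Cohen et al. (2023). Two things differ here. An encoder need not output a point of the ordered set, so we use an induction on variance in Hilbert space. Also, Euclidean inputs lower the base from $2$ to $\sqrt2$.

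**Metric geometry.** Kalton (2007) showed by Ramsey theory that interlacing graphs do not embed coarsely into reflexive spaces. Lemma 5 is a finite Hilbert space version, with tower height about logarithmic in the tuple size. Lemma 4 is a lattice version of the transport construction of Andoni et al. (2018). We include proofs of both.

## 3 Method

Norms are Euclidean unless stated otherwise, and balls $B(x,r)$ are open. Logarithms are in base 2, and $\log^*t$ is the number of logarithms needed to bring $t$ to at most 1. We write $[N]=\{0,\dots,N-1\}$. The distance to the empty set is $+\infty$.

### 3.1 Certified detectors and their price

Let $X\sim P$ be a normal sample and $Z\sim Q$ an independent anomaly in $\mathbb R^d$. Let $\ell(a,b)$ equal $1$, $\frac12$ or $0$ according as $a<b$, $a=b$ or $a>b$. A *score* is any bounded function $s:\mathbb R^d\to\mathbb R$. Put
$$s^-_\epsilon(x)=\inf_{B(x,\epsilon)}s,\qquad s^+_\epsilon(x)=\sup_{B(x,\epsilon)}s .$$
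These functions are semicontinuous, hence Borel. The *robust error*, one minus the robust AUROC, is
$$R_\epsilon(s;P,Q)=\mathbb E\,\ell\big(s_\epsilon^-(X),s_\epsilon^+(Z)\big),\qquad R^*_\epsilon=\inf_sR_\epsilon(s;P,Q).$$

**Definition 1 (certified error).** For a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, the certified error is $\mathbb E\,\ell(f(X)-\epsilon,f(Z)+\epsilon)$. Its infimum over $f$ is $C^{\rm sc}_\epsilon$.

For a 1-Lipschitz *encoder* $\varphi:\mathbb R^d\to\mathbb R^m$ and any bounded *head* $h:\mathbb R^m\to\mathbb R$, the certified error is $R_\epsilon(h;\varphi_\sharp P,\varphi_\sharp Q)$. Its infimum over $\varphi$ and $h$ is $C^m_\epsilon$.

The first quantity is one minus the certified AUROC of Béthune et al. The second lets the certifier optimize the head exactly over the feature ball $B(\varphi(x),\epsilon)$. We have $R^*_\epsilon\le C^m_\epsilon\le C^1_\epsilon\le C^{\rm sc}_\epsilon$, where the last inequality uses $h=\arctan$. All four are nondecreasing in $\epsilon$.

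**Definition 2 (price).** Fix $K\ge5$. The price $\kappa_m(\delta)$ is the infimum of the $\kappa\ge1$ such that, for all $d,\epsilon,P,Q$,
$$R^*_\epsilon\le\delta\quad\Longrightarrow\quad C^m_{\epsilon/\kappa}\le K\delta .$$
The price $\kappa_{\rm sc}(\delta)$ is defined in the same way with $C^{\rm sc}$.

**Theorem 1 (price of certification).** *As $\delta\to0$:*

*(a) $\kappa_{\rm sc}(\delta)=\Theta(\log\frac1\delta)$, and $\kappa_m(\delta)=\Theta\big((\log\frac1\delta)^{1/m}\big)$ for every fixed $m$;*

*(b) $\displaystyle\inf_m\kappa_m(\delta)=\big(\sqrt2+o(1)\big)^{\log^*(1/\delta)}$.*

In (b), $m$ may depend on $\delta$ in any way, but not on $d$. Some such restriction is necessary: for $m=d$ the encoder can be the identity, and the certifier then solves the original verification problem. The lower bound in (b) applies as soon as $d\ge C(\delta,K)\,m$.

### 3.2 Certification formulated as separation of intervals

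Under attack, an input can reach a range of scores, and the ranges of nearby inputs overlap. This is the only property of a robust score that we use.

**Definition 3 (interval score).** An *interval score* with $N$ levels and *gap* $g>0$ assigns to each $x\in\mathbb R^d$ a nonempty interval $I(x)=[a(x),b(x)]$ of $[N]$, such that
$$\|x-y\|<g\ \Longrightarrow\ I(x)\cap I(y)\neq\emptyset .$$
A map $\varphi$ *separates $I$ with margin $\gamma$* if $I(x)\cap I(y)=\emptyset$ implies $\|\varphi(x)-\varphi(y)\|\ge\gamma$.

**Lemma 1 (quantization).** *Given $s,P,\epsilon$, an integer $k\ge1$ and $\lambda>1$, there is a Borel interval score with $k+1$ levels and gap $2\epsilon$ such that, for every $Q$,*
$$\Pr\big(a(X)\le b(Z)\big)\le2\lambda R_\epsilon(s;P,Q)+\lambda^{-k}.$$

**Lemma 2 (heads).** *If an encoder separates a Borel interval score with margin $\gamma$, then some head has certified error at most $\mathbb E\,\ell(a(X),b(Z))$ at radius $\gamma/2$, for all $P,Q$. In particular, the identity encoder gives $R^*_{g/2}\le\mathbb E\,\ell(a(X),b(Z))$.*

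Both lemmas are proved in Appendix A.

### 3.3 Building the encoder from one class

**Theorem 2 (certification without negative data).** *Let $s$ be a score, $P$ a distribution, $\epsilon>0$, $0<\delta\le\frac12$ and $N=1+\lceil\log\frac1\delta\rceil$. In each case below there is a detector, chosen independently of $Q$, whose certified error at radius $\epsilon/\kappa$ is at most $4R_\epsilon(s;P,Q)+\delta$ for every $Q$:*

*(a) a scalar 1-Lipschitz score, with $\kappa=N$;*

*(b) an encoder with any given number $m$ of features, with $\kappa=\sqrt m\,3^m\lceil N^{1/m}\rceil$;*

*(c) for any $\beta>\sqrt2$, an encoder with $\kappa\le A\beta^{\log^*N}$ and $m\le A^{\log^*N}\log N$, where $A$ depends only on $\beta$.*

The proof is in Appendix B. For (b), we fold the levels into a grid, one coordinate at a time. For (c), we attach to $x$ a unit vector supported in $I(x)$, so that disjoint intervals receive orthogonal vectors. Algorithm 1 first selects a length scale, which is the same problem with about $\log N$ levels. It then selects grid points at that scale.

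> **Algorithm 1: recursive encoder**
>
> **Input:** an interval score $I$ with $N$ levels and gap $g$. **Parameter:** $0<\eta<\frac1{10}$. **Output:** a map $\psi:\mathbb R^d\to\mathbb R^N$.
>
> 1. For $c\in[N]$, set $w_c(x)=\min\{1,\operatorname{dist}(x,\{y:c\notin I(y)\})/(\eta g)\}$. If $N\le2$, return $w/\|w\|$.
> 2. Set $J(x)=\bigcap_{y\in B(x,\eta g)}I(y)$ and $\sigma(x)=\lfloor\log\#J(x)\rfloor$.
> 3. Set $r=(1-5\eta)g/\sqrt2$ and $I'(x)=[\min_{B(x,r)}\sigma,\ \sigma(x)]$. Recurse on $I'$, with $N'=\lfloor\log N\rfloor+1$ levels and gap $r$, to obtain $\psi'$.
> 4. For $j\in[N']$ and $c\in[N]$ divisible by $2^j$, set
> $$A_{j,c}=\{y:\sigma(y)\le j,\ J(y)\cap(c-2^j,c+2^j)\ne\emptyset\},$$
> $$\omega_{j,c}(x)=\min\Big\{w_c(x),\ \frac{(r+\eta g-\operatorname{dist}(x,A_{j,c}))_+}{\eta g}\Big\}.$$
> Set $\omega_{j,c}=0$ for other $c$, and $e_j=\omega_j/\max\{1,\|\omega_j\|\}\in\mathbb R^N$.
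> 5. Return $\psi_c(x)=\big(\sum_j\psi'_j(x)^2e_{j,c}(x)^2\big)^{1/2}$.

**Remark 1.** Each recursive call costs a factor close to $\sqrt2$. The reason is that a Euclidean ball of radius slightly below $g/\sqrt2$ contains only boundedly many $g$-separated points, whatever the dimension.

**Remark 2.** A uniform error $\zeta$ in the encoder lowers its margin by at most $2\zeta$. On a compact input domain, Theorem 2 therefore passes to any network family that is dense among 1-Lipschitz maps, with an arbitrarily small increase of $\kappa$.

## 4 Properties

### 4.1 The square-root law

**Theorem 3 (loss at a fixed radius).**

*(a) Let $0<\delta\le\frac12$ and $\epsilon/2<\epsilon'<\epsilon$. In every dimension $d\ge1$,*
$$\sup\{C^{\rm sc}_{\epsilon'}:R^*_\epsilon\le\delta\}=\sqrt{2\delta},$$
*where the supremum is over $P,Q$.*

*(b) For a fixed integer $k\ge1$ and $\epsilon/(k+1)<\epsilon'<\epsilon/k$, the same supremum, taken also over $d$, is $\Theta(\delta^{k/(k+1)})$ as $\delta\to0$.*

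*(c) There is an absolute constant $C_0$ such that, whenever $d\ge C_0m$ and $0<\delta\le\frac18$, some $P,Q$ on $\mathbb R^d$ satisfy $R^*_\epsilon\le\delta$ and $C^m_{0.99\epsilon}\ge\sqrt\delta/3$.*

By monotonicity, the lower bounds in (a) and (c) also hold at radius $\epsilon$. So an encoder that compresses its input by a large enough constant factor has the same worst-case exponent as a scalar score. The proof is in Appendix D.

### 4.2 Why no number of features is enough

The lower bound in Theorem 1(b) rests on three lemmas, proved in Appendix C. The first says that a compressing encoder is nearly constant on high-dimensional orbits of a group. It therefore sees the geometry of the quotient space, which need not be Euclidean.

For a finite group $\Gamma$ of orthogonal maps of $\mathbb R^D$ and a finite family $(y_v)_{v\in V}$ in $\mathbb R^D$, write $d_\Gamma(u,v)=\min_{U\in\Gamma}\|y_u-Uy_v\|$.

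**Lemma 3 (encoders see quotients).** *Given $\Gamma$, $(y_v)$ and $0<\zeta<1$, there is $C$ such that, for all $m$ and $d\ge Cm$, there are finitely supported distributions $\nu_v$ on $\mathbb R^d$ with the following properties.*

*(i) The supports of $\nu_u$ and $\nu_v$ are at distance at least $d_\Gamma(u,v)$.*

*(ii) For every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^m$, the means $\Phi(v)=\int\varphi\,d\nu_v$ satisfy*
$$\|\Phi(u)-\Phi(v)\|\le d_\Gamma(u,v),\qquad\nu_v\big(\|\varphi-\Phi(v)\|>\zeta\big)\le\zeta .$$

**Lemma 4 (quotients contain all graphs).** *For every finite connected graph $G$ with at least one edge, there are $\Gamma$ and $(y_v)$ such that $d_\Gamma(u,v)\ge\sqrt{d_G(u,v)}$ for all vertices, and $d_\Gamma(u,v)=1$ on edges.*

We apply this to the following graph. Fix an integer $M\ge2$, and put $N_0=M$ and $N_{n+1}=M^{N_n}$. The vertex set $V_n$ consists of the multisets of $2^n$ elements of $[N_n]$. Two of them are adjacent if, for every $j$, their numbers of elements $\le j$ differ by at most 1. The graph is connected, since changing one element gives a neighbor.

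Write $\tau\prec\tau'$ if $\max\tau<\min\tau'$. Such a pair is at graph distance at least $2^n$.

**Lemma 5 (ordered pairs cannot all be separated).** *Let $\chi=M/(M-\sum_{i=1}^M1/i)$. If a map $\Phi$ from $V_n$ to a Hilbert space sends neighbors within distance 1 of each other, then there are $\tau_1\prec\dots\prec\tau_M$ and a vector $z$ with*
$$\frac1M\sum_{i=1}^M\|\Phi(\tau_i)-z\|^2\le\chi^n .$$

For large $M$, some pair at input distance at least $2^{n/2}$ is thus mapped to feature distance $O(1)$, while $\log^*N_n\approx n$.

### 4.3 Other certificates and other norms

The price is due to all thresholds sharing one Euclidean Lipschitz budget. It disappears if each threshold has its own distance function.

**Proposition 1.** *In the setting of Theorem 2, there are 1-Lipschitz functions $F_1\ge\dots\ge F_{N-1}$, independent of $Q$, that certify the score $\#\{l:F_l>0\}$ at the full radius $\epsilon$, with error at most $4R_\epsilon(s;P,Q)+\delta$. The score and its certificate take $O(\log N)$ adaptive evaluations per input.*

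Certifying threshold by threshold is also the idea behind median smoothing (Chiang et al., 2020).

**Proposition 2.** *If attacks are measured in $\ell_\infty$ and encoders are 1-Lipschitz from $\ell_\infty$ to $\ell_2$, then Theorem 1(b) holds with $2$ in place of $\sqrt2$.*

Both are proved in Appendix E.

## 5 Limitations

The bounds are worst-case and do not measure the gap on any particular dataset. Theorem 2 starts from a robust score and uses distances to sets, so it gives no bound on network size or training time. The lower bounds concern certificates based on a global Lipschitz constant, and do not cover local bounds or branch-and-bound. Finally, $\log^*$ is tiny at practical error rates, where Theorem 3 is the more relevant obstruction.

## 6 Conclusion and future work

Lipschitz certification is lossless for one threshold but not for a ranking. Vector features reduce the loss in radius from logarithmic to $(\sqrt2+o(1))^{\log^*(1/\delta)}$, and no further. Proposition 1 suggests training one SDF network conditioned on the threshold. It remains open whether this helps on real data, and which natural distributions have a bounded price.

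---

## A Proofs on interval scores

**Proof of Lemma 1.** Put $\alpha_l=\lambda^{l-k-1}$ for $1\le l\le k+1$. For $l\le k$, let $t_l$ be the least $t$ with $P(s^-_\epsilon\le t)\ge\alpha_l$. Then $t_1\le\dots\le t_k$ and $P(s_\epsilon^-<t_l)\le\alpha_l$.

Let $q(t)=\#\{l:t_l\le t\}$, $a=q\circ s_\epsilon^-$ and $b=q\circ s_\epsilon^+$. If $\|x-y\|<2\epsilon$, then $q(s(\frac{x+y}2))$ lies in both $I(x)$ and $I(y)$. So $I$ has gap $2\epsilon$.

Fix $z$ and let $j=b(z)$. Then $P(a\le j)\le\alpha_{j+1}$. If $j=0$, this bound is $\lambda^{-k}$. If $j\ge1$, then $s^+_\epsilon(z)\ge t_j$, so
$$\mathbb E\,\ell(s_\epsilon^-(X),s_\epsilon^+(z))\ge\alpha_j/2=\alpha_{j+1}/(2\lambda).$$
Integrating over $z$ gives the claim. ∎

**Proof of Lemma 2.** Define
$$h(w)=\max\big(\{0\}\cup\{a(x):\|\varphi(x)-w\|<\gamma/2\}\big).$$
Then $h\ge a(x)$ on $B(\varphi(x),\gamma/2)$. If $h(w)>b(z)$ for some $w\in B(\varphi(z),\gamma/2)$, then some $x$ has $a(x)>b(z)$ and $\|\varphi(x)-\varphi(z)\|<\gamma$. This contradicts separation, so $h\le b(z)$ on that ball. The claim follows because $\ell$ is nonincreasing in its first argument and nondecreasing in its second. ∎

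We will use two more facts about an interval score $I$ with $N$ levels and gap $g$.

**Erosion.** For $0<\rho<g/2$, the sets $I^\rho(x)=\bigcap_{y\in B(x,\rho)}I(y)$ form an interval score with gap $g-2\rho$. Indeed, if $\|x-x'\|<g-2\rho$, any two points of $B(x,\rho)\cup B(x',\rho)$ are less than $g$ apart. Their intervals meet pairwise, so they have a common point.

**Scalar selection.** For $1\le l<N$, put $u_l(x)=\min\{1,\operatorname{dist}(x,\{b<l\})/g\}$. These functions are $1/g$-Lipschitz and nonincreasing in $l$. Moreover,
$$u_l(x)=1\ \text{ if } l\le a(x),\qquad u_l(x)=0\ \text{ if } l>b(x).\tag{1}$$
Hence $u=\sum_lu_l$ is $(N-1)/g$-Lipschitz and satisfies $a\le u\le b$. It separates $I$ with margin 1.

## B Upper bounds (Theorem 2)

Apply Lemma 1 with $\lambda=2$ and $k=N-1$. This gives an interval score with gap $g=2\epsilon$ and
$$\Pr(a(X)\le b(Z))\le4R_\epsilon(s;P,Q)+\delta\quad\text{for all }Q.$$
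For (a), take $f=gu/(N-1)$. If $a(x)>b(z)$, then $f(x)-f(z)>2\epsilon/N$, so the pair is certified.

For (b) and (c), by Lemma 2, it suffices to find a 1-Lipschitz map that separates $I$ with margin $g/\kappa$.

### B.1 A fixed number of features

Let $n\ge2$. We show by induction on $m$ that every interval score with $n^m$ levels and gap $g$ is separated with margin 1 by a map into $\mathbb R^m$ whose coordinates are $3^mn/g$-Lipschitz. Taking $n=\lceil N^{1/m}\rceil$ and rescaling then proves (b). The case $m=1$ is scalar selection.

Let $m\ge2$. Cut the levels into $n$ consecutive blocks of size $n^{m-1}$. Between consecutive blocks insert one new level, called a *separator*, and regard each $I(x)$ as an interval of this enlarged order. Put $\rho=g/3$, and define $\tilde I(x)\subset I(x)$ in two cases.

1. If $I^\rho(x)$ contains no separator, it lies in one block $\Lambda$. Let $\tilde I(x)$ be the part of $I(x)$ within $\Lambda$ and its adjacent separators.
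2. Otherwise, let $\tilde I(x)$ be the smallest interval containing all separators in $I(x)$.

*The interval score $\tilde I$ has gap $\rho$.* Let $\|x-y\|<\rho$. Then $I^\rho(x)$ and $I^\rho(y)$ meet, and both lie in $I(x)\cap I(y)$.

- If both points are in case 1, a common point of $I^\rho(x)$ and $I^\rho(y)$ lies in $\tilde I(x)\cap\tilde I(y)$.
- If both are in case 2, any separator in $I^\rho(x)$ does.
- If $x$ is in case 2 and $y$ is in case 1 with block $\Lambda$, then $I^\rho(x)$ meets $\Lambda$ and contains a separator. So it contains a separator adjacent to $\Lambda$, which lies in $\tilde I(x)\cap\tilde I(y)$.

Let $\pi_1$ number the blocks and separators in order, with values in $[2n-1]$. Let $\pi_2$ map each block bijectively onto $[n^{m-1}]$, alternately increasing and decreasing, and give each separator the common value of its two neighbors. Both maps send intervals to intervals. So $\pi_1(\tilde I)$ and $\pi_2(\tilde I)$ are interval scores with gap $g/3$.

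Use scalar selection for $\pi_1(\tilde I)$ and the induction hypothesis for $\pi_2(\tilde I)$. All $m$ resulting coordinates are $3^mn/g$-Lipschitz.

Suppose that $I(x)$ and $I(y)$ are disjoint. Then so are $\tilde I(x)$ and $\tilde I(y)$. If their images under $\pi_1$ are disjoint, the first coordinate separates $x$ from $y$. Otherwise both meet one block $\Lambda$. An interval of case 2 that meets $\Lambda$ contains it, so both are of case 1 with block $\Lambda$. Each then has the same image under $\pi_2$ as its part in $\Lambda$, where $\pi_2$ is injective. These images are disjoint, so the other coordinates separate $x$ from $y$. ∎

### B.2 The recursive encoder

Let $t$ be the number of recursive calls in Algorithm 1. We have $t\le\log^*N+2$. Indeed, $N\le2x$ with $x\ge4$ implies $N'\le2\log x$, and two calls suffice once $N<8$.

**Claim.** *The vector $\psi(x)$ is nonnegative, has norm 1, is supported in $I(x)$, and has at most $2(6/\eta)^t$ nonzero entries. The map $\psi$ is $L_t/g$-Lipschitz, where*
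$$L_0^2=\frac2{\eta^2},\qquad L_t^2=\frac{2L_{t-1}^2}{(1-5\eta)^2}+\frac{12}{\eta^3}.\tag{2}$$

*Proof.* By erosion, $J$ is an interval score with gap $g_0=(1-2\eta)g$. Each $w_c$ is $1/(\eta g)$-Lipschitz. We have $w_c(x)=0$ if $c\notin I(x)$, and $w_c(x)=1$ if $c\in J(x)$. Thus $\|w\|\ge1$. Projection onto the unit ball is 1-Lipschitz, which settles the case $t=0$.

Let $t\ge1$. If $\|x-y\|<r$ and $\sigma(x)\le\sigma(y)$, then $\sigma(x)\in I'(x)\cap I'(y)$. So $I'$ has gap $r$, and the induction hypothesis applies to $\psi'$.

*Step 1: if $j\in I'(x)$, then $\omega_{j,c}(x)=1$ for some $c$.* There is $y\in B(x,r)$ with $\sigma(y)\le j$. Since $r<g_0$, there is a point $p\in J(x)\cap J(y)$. Since $\sigma(x)\ge j$, the interval $J(x)$ contains $2^j$ consecutive integers that include $p$. One of them, $c$, is divisible by $2^j$. Then $|c-p|<2^j$, so $y\in A_{j,c}$. Also $w_c(x)=1$, and hence $\omega_{j,c}(x)=1$.

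*Step 2: $\omega_j(x)$ has at most $6/\eta$ nonzero entries.* For each nonzero entry $c$, choose $y_c\in A_{j,c}\cap B(x,r+\eta g)$. Since $\#J(y_c)<2^{j+1}$, we have
$$J(y_c)\subset(c-3\cdot2^j,\ c+3\cdot2^j).$$
The indices $c$ fall into six classes modulo $6\cdot2^j$. Within a class these intervals are disjoint, so the points $y_c$ are pairwise at least $g_0$ apart. If the class has $n\ge1$ members, the classical Rankin computation gives
$$n(n-1)g_0^2\le\sum_{c,c'}\|y_c-y_{c'}\|^2\le2n\sum_c\|y_c-x\|^2\le2n^2(r+\eta g)^2\le n^2(1-3\eta)^2g^2 .$$
Hence $1-1/n\le\big(\frac{1-3\eta}{1-2\eta}\big)^2\le1-\eta$, and $n\le1/\eta$.

*Step 3: conclusion.* By Step 1, $e_j(x)$ is a unit vector whenever $\psi'_j(x)>0$. Together with Step 2 and $\omega_{j,c}\le w_c$, this gives the claims on norm, support and sparsity.

Each $\omega_{j,c}$ is $1/(\eta g)$-Lipschitz, so Step 2 also gives
$$\|e_j(x)-e_j(y)\|^2\le12\eta^{-3}\|x-y\|^2/g^2 .$$
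By the reverse triangle inequality in each coordinate $c$,
$$\begin{aligned}\|\psi(x)-\psi(y)\|^2&\le\sum_j\|\psi'_j(x)e_j(x)-\psi'_j(y)e_j(y)\|^2\\&=\|\psi'(x)-\psi'(y)\|^2+\sum_j\psi'_j(x)\psi'_j(y)\|e_j(x)-e_j(y)\|^2 .\end{aligned}$$
Since $\sum_j\psi'_j(x)\psi'_j(y)\le1$ and $\psi'$ is $L_{t-1}/r$-Lipschitz, (2) follows. ∎

Solving (2) gives $L_t\le4\eta^{-3/2}\big(\sqrt2/(1-5\eta)\big)^t$.

It remains to reduce the dimension. For $N\ge2$ and $S\ge1$, there is a linear map $W:\mathbb R^N\to\mathbb R^m$ with $m=O(S\log N)$ such that $\frac12\|v\|\le\|Wv\|\le\|v\|$ for every $v$ with at most $S$ nonzero entries (Baraniuk et al., 2008).

Take $S=4(6/\eta)^t$ and $\varphi=(g/L_t)W\psi$. This map is 1-Lipschitz. Disjoint intervals give $\|\psi(x)-\psi(y)\|=\sqrt2$, so the margin of $\varphi$ is at least $g/(\sqrt2L_t)$. Choosing $\eta$ with $\sqrt2/(1-5\eta)\le\beta$ proves (c). ∎

Applying Theorem 2 to nearly optimal scores proves all the upper bounds in Theorem 1, since $K\ge5$.

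## C The geometric lemmas

### C.1 Proof of Lemma 3

Let $U_1,\dots,U_T$ be independent and uniform in $\Gamma$. Let $\nu_v$ be the law of
$$Y_v=T^{-1/2}(U_1y_v,\dots,U_Ty_v),$$
padded with zeros to dimension $d\ge DT$. Property (i) holds block by block.

Let $U$ attain $d_\Gamma(u,v)$. Replacing each $U_i$ by $U_iU$ in $Y_v$ preserves its law and puts it at distance exactly $d_\Gamma(u,v)$ from $Y_u$. This bounds the distance between the means.

For concentration, we use a standard consequence of the inequality of McDiarmid (1989). In a product of $T$ finite probability spaces, two sets at normalized Hamming distance at least $\theta$ satisfy $\Pr(A)\Pr(A')\le e^{-T\theta^2}$.

Let $R=\max\{1,2\max_v\|y_v\|\}$ and $\xi=\zeta/5$. View $F=\varphi(Y_v)$ as a function on $\Gamma^T$. Changing a fraction $\theta$ of the coordinates moves $F$ by at most $R\sqrt\theta$. In particular, its image has diameter at most $R$.

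By the volume bound for nets, there is a point $z$ of the image such that $A=\{\|F-z\|\le\xi\}$ has probability at least $(1+2R/\xi)^{-m}$. The set $A'=\{\|F-z\|>2\xi\}$ is at normalized Hamming distance at least $\xi^2/R^2$ from $A$. Hence
$$\Pr(A')\le(1+2R/\xi)^me^{-T\xi^4/R^4}\le\xi/R$$
for $T=C'm$, with an integer $C'$ that depends only on $R$ and $\xi$. It follows that $\|\Phi(v)-z\|\le3\xi$, and that $\|F-\Phi(v)\|\le\zeta$ outside $A'$. ∎

### C.2 Proof of Lemma 4

Let $V$ be the vertex set and $T=2|V|$. Let $(\mathbf e_v)$ be the standard basis of $\mathbb R^V$. Let $\Sigma$ consist of the points $T\mathbf e_u+i\mathbf e_v$, where $u,v$ are adjacent and $0\le i\le T$ is an integer.

These points form a subdivision of $G$ in which each edge becomes a path of $2T$ unit steps. Its path metric $\rho$ satisfies $\rho(T\mathbf e_u,T\mathbf e_v)=2Td_G(u,v)$ and has diameter at most $2T|V|=T^2$.

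We claim that $\rho(p,p')\le\|p-p'\|^2$ on $\Sigma$. Write $p=T\mathbf e_u+i\mathbf e_v$ and $p'=T\mathbf e_{u'}+i'\mathbf e_{v'}$. If $u=u'$ or $\{u,v\}=\{u',v'\}$, then $\rho(p,p')\le\|p-p'\|_1\le\|p-p'\|^2$, since the coordinates are integers. Otherwise some coordinate differs by $T$, and the diameter bound applies.

Let $y_v$ be the list of all points of $\Sigma$ followed by an extra copy of $T\mathbf e_v$, divided by $\sqrt{2T}$. Let $\Gamma$ permute the entries of the list. For any matching of the unscaled entries $p_i$ of $y_v$ with the unscaled entries $p'_i$ of $y_u$,
$$\sum_i\|p_i-p_i'\|^2\ge\sum_i\big(\rho(T\mathbf e_u,p_i)-\rho(T\mathbf e_u,p'_i)\big)=2Td_G(u,v).$$
So $d_\Gamma^2\ge d_G$. For an edge, shifting the points of its path by one step gives a matching of cost $2T$, so $d_\Gamma=1$. ∎

### C.3 Proof of Lemma 5

We use induction on $n$, for all Hilbert spaces at once. For $n=0$, the $M$ singletons are pairwise adjacent, and $z=\Phi(\{0\})$ works.

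Let $\Phi$ be defined on $V_{n+1}$. Write each $y\in[N_{n+1}]$ with $N_n$ digits in base $M$, most significant first. For $t\in[N_n]$, let $D_t(y)$ be the interval of integers that share the first $t$ digits of $y$. For $\tau\in V_n$, let $S(y,\tau)\in V_{n+1}$ consist of the two endpoints of $D_t(y)$ for each $t\in\tau$, with multiplicity.

*For fixed $y$, neighbors go to equal or adjacent multisets.* The intervals $D_t(y)$ are nested and contain $y$. If $j<y$, the number of elements $\le j$ of $S(y,\tau)$ is the number of elements of $\tau$ in an initial segment that depends only on $y$ and $j$. If $j\ge y$, it is $2^n$ plus the number in a final segment. Both counts change by at most 1 between neighbors.

Define $\Psi(\tau)$ to be the function $y\mapsto\Phi(S(y,\tau))$, with the $L^2$ norm for uniform $y$. The induction hypothesis applies to $\Psi$ and gives $\tau_1\prec\dots\prec\tau_M$. Write $v_i=\Psi(\tau_i)$, and let $\bar v_i$ be the mean of $v_1,\dots,v_i$. The usual updating identity for the variance gives
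$$\sum_{i=2}^M\Big(1-\frac1i\Big)\|v_i-\bar v_{i-1}\|^2=\sum_{i=1}^M\|v_i-\bar v_M\|^2\le M\chi^n .$$
The weights on the left sum to $M/\chi$. So some $i\ge2$ has $\|v_i-\bar v_{i-1}\|^2\le\chi^{n+1}$.

Put $t=\max\tau_{i-1}$. The function $\bar v_{i-1}$ depends only on the first $t$ digits of $y$. Let $y^{(c)}$ be $y$ with digit $t+1$ replaced by $c$. Then
$$\mathbb E_y\,\frac1M\sum_{c\in[M]}\big\|\Phi(S(y^{(c)},\tau_i))-\bar v_{i-1}(y)\big\|^2=\|v_i-\bar v_{i-1}\|^2\le\chi^{n+1}.$$
Fix $y$ for which the inner average is at most $\chi^{n+1}$, and put $z=\bar v_{i-1}(y)$.

Since $\min\tau_i\ge t+1$, the multiset $S(y^{(c)},\tau_i)$ lies in $D_{t+1}(y^{(c)})$. These intervals are disjoint and increase with $c$. So the $M$ multisets are ordered by $\prec$, as required. ∎

## D Lower bounds and the square-root law (Theorems 1 and 3)

In each example we specify an interval score on a finite set and put $I=[N]$ elsewhere. Lemma 2 then bounds $R^*$. We also use the following observation: if $\|\varphi(x)-\varphi(z)\|<2\epsilon'$, the two feature balls meet, so the pair costs at least $\frac12$ at radius $\epsilon'$ for every head.

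### D.1 Weights on the levels

For $N\ge2$ and $0<\delta\le2^{-N}$, there are probability vectors $p,q$ on $[N]$ with
$$\sum_{i\le j}p_iq_j\le\delta,\qquad p_iq_j\ge\frac{\delta^{1-1/(N-1)}}{8N}\quad\text{for }i>j.\tag{3}$$
To see this, define $\theta$ by $2N\theta^{N-1}=\delta$, so that $\theta\le\delta^{1/(N-1)}\le\frac12$. Take $p_i=c\theta^{N-1-i}$ and $q_j=c\theta^j$, where the normalizing constant $c$ lies in $[\frac12,1]$. The sum in (3) is at most $2N\theta^{N-1}$. For $i>j$ we have $p_iq_j\ge\theta^{N-2}/4=\delta/(8N\theta)$.

### D.2 Lower bounds in Theorem 1(a)

Let $y_0,\dots,y_{N-1}$ be the vertices of a regular simplex with edge $2\epsilon$, and set $I(y_i)=\{i\}$. Give $y_i$ mass $p_i$ under $P$ and $q_i$ under $Q$. Then $R^*_\epsilon\le\delta$.

Let $\varphi$ be an encoder into $\mathbb R^m$. Choose a maximal set of vertices whose images are pairwise at least $2\epsilon/\kappa$ apart. By volume, it has at most $(1+2\kappa)^m$ members. Every other vertex forms, with a chosen one, a pair that costs at least $\frac12$. In each such pair, take the vertex of larger index as the normal sample. If $(1+2\kappa)^m\le N/2$, then (3) gives
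$$C^m_{\epsilon/\kappa}\ge\delta^{1-1/(N-1)}/32 .$$
For small $\delta$ and $N=\lfloor\log(1/\delta)/\log(32K)\rfloor$, this exceeds $K\delta$. Hence $\kappa_m(\delta)\ge\frac12((N/2)^{1/m}-1)$. Finally, $\kappa_{\rm sc}\ge\kappa_1$. ∎

### D.3 Lower bound in Theorem 1(b)

Let $n$ be large, $M=(n+2)^2$ and $N=N_n$. Then $\chi^n\le2$. Fix any $m$. Apply Lemma 4 to the graph $V_n$, and then Lemma 3 with $\zeta=\frac12$. This gives distributions $\nu_\tau$ with disjoint supports.

Set $I=[\min\tau,\max\tau]$ on the support of $\nu_\tau$. This interval score has gap $2^{n/2}$.

To draw from $P$, draw $i\sim p$, then a uniform $\tau$ with $\min\tau=i$, and then a point from $\nu_\tau$. Define $Q$ in the same way from $j\sim q$ and $\max\tau=j$. By (3), $R^*_\epsilon\le\delta$ for $\epsilon=2^{n/2}/2$.

Let $\varphi$ be any encoder into $\mathbb R^m$. Its means $\Phi$ satisfy the hypothesis of Lemma 5. Averaging over pairs of the resulting $M$ multisets, we find $\tau\prec\tau'$ with
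$$\|\Phi(\tau)-\Phi(\tau')\|^2\le4\chi^n<9 .$$
With probability at least $\frac14$, independent samples of $\nu_{\tau'}$ and $\nu_\tau$ have features less than 4 apart. Since $\min\tau'>\max\tau$, (3) gives
$$C^m_2\ge\frac{\delta^{1-1/(N-1)}}{64N|V_n|^2}.$$
We have $|V_n|\le N^{2^n}\le N^N$. So for large $n$ the right side exceeds $K\delta$ whenever $1/\delta\ge2^{N^3}$. For such $\delta$,
$$\kappa_m(\delta)\ge\epsilon/2=2^{n/2}/4\qquad\text{for every }m .$$

It remains to relate $n$ to $\delta$. Since $N_i\ge M\ge4$, we have $N_{i+1}^3\le2^{3N_i^2}\le2^{N_i^3}$. Hence
$$\log^*\big(2^{N^3}\big)\le n+1+\log^*(M^3)=(1+o(1))\,n .$$
We may therefore take $n=(1-o(1))\log^*(1/\delta)$. This completes the proof of Theorem 1. ∎

### D.4 Proof of Theorem 3

**(a), upper bound.** For a score $s$ and a threshold $t$, put $\alpha(t)=P(s^-_\epsilon<t)$ and $\alpha'(t)=Q(s^+_\epsilon\ge t)$. The functions $a=\mathbf 1\{s^-_\epsilon\ge t\}$ and $b=\mathbf 1\{s^+_\epsilon\ge t\}$ define an interval score with gap $2\epsilon$. By (1), the function $f=2\epsilon u_1$ has certified error at most $\alpha(t)+\alpha'(t)$ at radius $\epsilon'<\epsilon$.

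So all points $(\alpha(t),\alpha'(t))$ lie in the half-plane $\alpha+\alpha'\ge C^{\rm sc}_{\epsilon'}$. Filling jumps by segments, they trace a monotone curve from $(0,1)$ to $(1,0)$ that stays in this half-plane. By the area formula for AUROC, the area under the curve is $R_\epsilon(s;P,Q)$. Therefore $R_\epsilon(s;P,Q)\ge(C^{\rm sc}_{\epsilon'})^2/2$.

**(a), lower bound.** On a line, take $y_0=0$, $y_2=2\epsilon$ and $y_1=4\epsilon$, with $I(y_i)=\{i\}$. Let $\mu=\sqrt{2\delta}$. Both $P$ and $Q$ put mass $\mu$ on $y_1$. The rest of $P$ is on $y_2$, and the rest of $Q$ is on $y_0$. Then $R^*_\epsilon\le\mu^2/2=\delta$.

A 1-Lipschitz $f$ has $f(y_2)-f(y_0)\le2\epsilon<4\epsilon'$. So one of the pairs $(y_2,y_1)$ and $(y_1,y_0)$ costs 1. The pair $(y_1,y_1)$ also costs 1. The certified error is at least $\mu(1-\mu)+\mu^2=\mu$.

**(b).** Apply Lemma 1 with $\lambda=\delta^{-1/(k+1)}$, and take $f=2\epsilon u/k$. This gives $C^{\rm sc}_{\epsilon'}\le3\delta^{k/(k+1)}$.

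For the lower bound, use the simplex of D.2 with $N=k+2$. The $k+1$ differences $f(y_{i+1})-f(y_i)$ sum to at most $2\epsilon$, so one is below $2\epsilon'$. By (3), the certified error is at least $\delta^{k/(k+1)}/(8k+16)$.

**(c).** Scale so that $2\epsilon=1$. Take $\Gamma=\{\pm\mathrm{Id}\}$ on $\mathbb R^2$, and
$$y_2=(1,0),\quad y_1=\big(\tfrac12,\tfrac{\sqrt3}2\big),\quad y_0=\big(-\tfrac12,\tfrac{\sqrt3}2\big),\quad y_*=\tfrac12(y_1+y_2).$$
In the metric $d_\Gamma$, the indices $0,1,2$ are pairwise at distance 1. The index $*$ is at distance $\frac12$ from $1$ and $2$, and at distance $\sqrt7/2$ from $0$.

Apply Lemma 3 with $\zeta=0.004$. With $\mu=\sqrt{2\delta}\le\frac12$, let
$$P=(1-\mu)\nu_2+\mu\nu_*,\qquad Q=(1-\mu)\nu_0+\mu\nu_1 .$$
Set $I=\{i\}$ on the support of $\nu_i$ and $I=\{1,2\}$ on that of $\nu_*$. The gap is 1, so $R^*_\epsilon\le\mu^2/2=\delta$.

Let $\Phi$ be the means of an encoder, and let $o$ be the midpoint of $\Phi(1)$ and $\Phi(2)$. If $\|\Phi(2)-\Phi(1)\|>0.98$, the parallelogram law gives
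$$\|\Phi(0)-o\|^2\le1-0.49^2,\qquad\|\Phi(*)-o\|^2\le\tfrac14-0.49^2 .$$
Then $\|\Phi(*)-\Phi(0)\|\le0.872+0.1<0.98$.

So one of the pairs $(\nu_2,\nu_1)$ and $(\nu_*,\nu_0)$ has means within $0.98$. Its samples have features less than $0.99$ apart with probability at least $(1-\zeta)^2$. The certified error at radius $0.99\epsilon$ is therefore at least $\frac12\mu(1-\mu)(1-\zeta)^2\ge\sqrt\delta/3$. ∎

## E Other certificates and other norms

**Proof of Proposition 1.** Take the interval score of Appendix B and set $F_l=2\epsilon(u_l-\frac12)$. On $B(x,\epsilon)$, the score $\#\{l:F_l>0\}$ lies between $\#\{l:F_l(x)\ge\epsilon\}$ and $\#\{l:F_l(x)>-\epsilon\}$. By (1), this certified range lies in $I(x)$, which gives the error bound. Since $F_l$ is monotone in $l$, each count is found by bisection. ∎

**Proof of Proposition 2.** In Appendices A and B.2, only Step 2 uses that the input norm is Euclidean. For any norm, take $r=(1-4\eta)g/2$ instead. Then $r+\eta g=g_0/2$, so each class in Step 2 has at most one member. The factor $2/(1-5\eta)^2$ in (2) becomes $4/(1-4\eta)^2$, which gives the upper bound.

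For the lower bound, let $\nu_\tau$ be the point mass at $(\#\{t\in\tau:t\le j\})_{j\in[N]}$ in $\ell_\infty^N$. Neighbors are within distance 1, and pairs $\tau\prec\tau'$ are at distance $2^n$. The argument of D.3 now applies with $\epsilon=2^n/2$. ∎
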